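# The Price of a Short Route in Deterministic Scan-and-Move Source Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many moves a planar source-seeking robot needs when its route must also be short. For smooth single-source fields with initial gap $\Delta_0$, the strategy of Wang and Sitaldin reaches gradient tolerance $\varepsilon$ in $O(\varepsilon^{-2})$ moves. No strategy can guarantee a route much shorter than $\Delta_0/\varepsilon$, and we allow $1+\nu$ times this length. We consider deterministic strategies with exact motion, arbitrarily many measurements per stop, and a sensor offset in the range that their guarantee requires. For small $\nu\ge\log^{-2}(1/\varepsilon)$, the optimal number of moves is $\exp(\Theta(1/\sqrt\nu))/\varepsilon$. When $\nu$ is below a small multiple of $\log^{-2}(1/\varepsilon)$, at least $\varepsilon^{-3/2+o(1)}$ moves are needed. The lower bounds hold even for complete noiseless scans. The exponential rate is attained by a robot that follows nearly radial logarithmic spirals and uses its own earlier trail as a fence.

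## I. Introduction

A source-seeking robot must find the extremum of an unknown scalar field from readings taken along its way. If it halts to measure, its mission has two costs: the number of stops and the distance driven. These costs compete. A robot that stops often can stay close to a curve of steepest descent. A robot that stops rarely must recover that curve by detours.

Many source-seeking designs steer continuously, using extremum seeking [2], sliding modes [3], or gradient estimates obtained from maneuvers [4]. Wang and Sitaldin [1] instead alternate partial circular scans with straight moves. For a field with $L$-Lipschitz gradient and initial gap $\Delta_0$, they reach gradient norm $\varepsilon$ with high probability in $\lceil 2L\Delta_0/(\eta^2\varepsilon^2)\rceil$ moves, where $\eta\in(0,1)$ is a descent margin. Each of their moves lowers the field by at least $\eta\varepsilon/2$ per unit length, so their route is at most $2\Delta_0/(\eta\varepsilon)$. The route is thus optimal up to a constant factor, while the move count leaves room for improvement.

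The closest earlier results concern the query complexity of stationary points in the plane. Following Vavasis [5] and Bubeck and Mikulincer [6], Hollender and Zampetakis [7] proved that the deterministic complexity is $\Theta(1/\varepsilon)$. This order persists for Lipschitz Hessians [8], [9], and sharp bounds on a box were recently obtained in [10], [11]. In these models, the distance between queries is free. Path lengths of gradient methods are studied in [12], and geometric search with a charge for both scans and travel in [13]. We know of no earlier result that gives the number of queries needed when the route must be nearly optimal.

Here we limit the route to $1+\nu$ times $\Delta_0/\varepsilon$ and bound the optimal number of moves from both sides, for deterministic strategies in the model of [1]. There are three contributions. (i) For small $\nu$ and the sensor offsets covered by [1], we prove a lower bound of order $\varepsilon^{-1}\min\{e^{c/\sqrt\nu},\nu^{3/2}\varepsilon^{-1/2}\}$. (ii) We construct a spiral strategy that meets the route limit with $e^{O(1/\sqrt\nu)}/\varepsilon$ moves. (iii) We deduce that with $\varepsilon^{-\beta}$ moves, for fixed $1<\beta<3/2$, the least achievable $\nu$ has order $\log^{-2}(1/\varepsilon)$. Measurements, rotation, and computation are not charged.

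## II. Source Seeking with a Route Budget

### A. Scan-and-Move Setup

We use the model of [1]. A unicycle with center $p\in\mathbb R^2$ and heading $\theta$ carries a sensor at $p+\rho\varphi(\theta)$, where $\varphi(\theta)=(\cos\theta,\sin\theta)$. In episode $k$ it stands at $p_k$ and takes finitely many readings

$$\mathsf y_{k,i}=F\big(p_k+\rho\varphi(\theta_k+\alpha_{k,i})\big)+w_{k,i} \tag{1}$$

at relative bearings $\alpha_{k,i}$ of its choice. It then either halts or makes one *move*, consisting of a turn and a straight translation to $p_{k+1}$.

**Assumption 1.** The field $F\in C^3(\mathbb R^2)$ has exactly one stationary point $p^\star$, which is its global minimizer, and $\{F\le F(p_0)\}$ is compact. Known constants $G,L,M_3,\Delta_0>0$ satisfy $\|\nabla F\|\le G$, $\|D^2F\|\le L$, $\|D^3F\|\le M_3$, and $F(p_0)-F(p^\star)\le\Delta_0$.

**Assumption 2.** Given the past, each $w_{k,i}$ is centered and sub-Gaussian with known variance proxy $\sigma^2$. Commanded motions are executed exactly.

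A strategy is *deterministic* if each action is a function of the known constants and earlier readings. The strategy of [1] is of this kind. Note that Assumption 2 admits zero noise.

*Problem Statement:* Given $\varepsilon>0$, $\nu\in(0,1]$, and $\delta\in(0,1)$, find the least positive integer $K=K^\star(\varepsilon,\nu)$ for which some deterministic strategy has the following guarantee. For every admissible field and noise, with probability at least $1-\delta$, it halts within $K$ moves at a point where $\|\nabla F\|\le\varepsilon$, and

$$\boxed{\ \sum_k\|p_{k+1}-p_k\|\le(1+\nu)\ell_\star+2\rho,\qquad \ell_\star:=\Delta_0/\varepsilon.\ } \tag{2}$$

The term $2\rho$ accounts for the sensor offset at the two ends of the route.

The lower bound assumes

$$M_3\rho^2\le 3\varepsilon/2. \tag{3}$$

This holds whenever [1, Theorem 3] applies. Indeed, the uncertainty radius there is at least $M_3\rho^2/(6\sqrt{\kappa_m})$ with $\kappa_m\le1$, and it is required to be below $\varepsilon/4$. Our upper bounds hold for every $\rho$.

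Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $\log^+t=\max\{0,\log t\}$.

### B. Point Samples with an Offset Sensor

To *sample* a point $q$, the robot drives to $q-\rho\varphi(\theta_0)$, returns to its initial heading, and averages $n$ readings. This costs one move and needs only the pose relative to the start.

Given the past, the average $\hat F(q)$ has error above $\zeta$ with probability at most $2e^{-n\zeta^2/(2\sigma^2)}$. Taking $n>2\sigma^2\zeta^{-2}\log(2K/\delta)$ therefore makes the first $K$ samples as accurate as requested with probability at least $1-\delta$. Section IV works on this event.

The center follows a translate of the polygon through the sample points. If that polygon starts at $p_0$, ends at the output point, and has length at most $(1+\nu)\ell_\star$, then (2) holds.

## III. Limits of Short Routes

Hiding a descending valley from an algorithm is an idea that goes back to [5]. To control route length, we need valleys that descend at exactly the critical rate and whose direction and length can be chosen late. We work in normalized units until Section III-C.

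### A. Fields with Hidden Valleys

Fix a smooth function $\chi$ that equals $0$ on $(-\infty,0]$, increases strictly on $[0,1]$, and satisfies $\chi(t)+\chi(1-t)=1$. Define

$$R(t)=\int_{-\infty}^t\chi(s+\tfrac12)\,ds,\qquad \operatorname{smax}(x,y)=y+R(x-y).$$

The convex function $R$ equals $\max\{t,0\}$ for $|t|\ge\frac12$ and exceeds it by at most $\frac12$ elsewhere. For $a>0$, let

$$g(z)=(1+z^2)^{3/2}-1\ge|z|^3,\qquad H(a,g)=g-aR(g/a-1).$$

The function $H$ is a smoothed minimum: it equals $g$ for $g\le a/2$ and $a$ for $g\ge3a/2$. It is concave and homogeneous of degree one, and $H(1,1)\ge\frac12$. Hence

$$H_a,H_g\ge0,\qquad H_a+H_g\ge\tfrac12,\qquad H\ge\tfrac12\min\{a,g\}. \tag{4}$$

A *stage* has a slope $m\in I:=[-0.1,0.1]$ and a reach $r\ge1$. Put $v=r^{1/3}$ and $\bar r=r+2v+2\le5r$. On $0\le x\le\bar r$, define the valley floor and its arc length by

$$\gamma(x)=m\big[R(x-1)-R(x-\bar r+1)\big],\qquad \ell(x)=\int_0^x\sqrt{1+\gamma'^2}. \tag{5}$$

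With $z=y-\gamma(x)$ and $\varsigma=\operatorname{sign}z$, define the bank height $a$ by

$$\begin{aligned}
a_1&=10\big(1+\operatorname{smax}(x,\varsigma y)\big)+\ell(x)-x,\\
a_2&=10(1+|z|)+40r\big[1-\chi\big(\tfrac{x-r-v}{v}\big)\big]^3,\\
a&=a_1+\chi\big(\tfrac{x-r}{v}\big)(a_2-a_1).
\end{aligned} \tag{6}$$

The field of the stage is

$$f_{m,r}(x,y)=-\ell(x)+H\big(a,g(z)\big). \tag{7}$$

For $x\le r$ this is a narrow valley cut into a rising plateau. Beyond $r$ the banks are first raised and then lowered, which restores the initial cross-section.

Since $a\ge10$, we have $H=g$ for $|z|\le1$. Thus $f_{m,r}$ is smooth despite the sign in (6). Let $V(y)=H(10(1+|y|),g(y))$. Within distance $\frac12$ of either end of the strip, $\gamma$ is constant and $f_{m,r}=-\ell(x)+V(z)$.

**Lemma 1 (One stage).** *For every $m\in I$ and $r\ge1$:*

1. *$\|\nabla f_{m,r}\|\ge1$.*
2. *$\|D^jf_{m,r}\|\le Cr^{1-j/3}$ for $j=1,2,3$.*
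3. *If $0\le x\le r$ and $|y-mx|\ge6(1+x)^{1/3}$, then $f_{m,r}(x,y)=P(x,y):=10(1+\operatorname{smax}(x,|y|))-x$.*

*Proof.* Write $f=f_{m,r}$. From $\varsigma y=|z|+\varsigma\gamma$ and $|\gamma|\le x/10$,

$$10+\max\{10x,\,10|z|-x\}\le a_1\le15+10|z|+11x. \tag{8}$$

In particular, $0\le a_2-a_1\le42r$ for $r\le x\le r+v$.

For part 1, let $\partial_1=\partial_x+\gamma'\partial_y$ and $\partial_2=\varsigma\partial_y$, so that $\partial_1z=0$ and $\partial_2|z|=1$. If $g\le a/2$, then $\partial_1f=-\sqrt{1+\gamma'^2}$, which gives the claim.

Otherwise $g>5$, so $|z|>3/2$ and $\partial_2g>8$. For $x\ge r+v$ we have $\partial_2a=10$, and (4) gives $\partial_2f\ge4$. For $x\le r+v$, put $\partial=\partial_1+2\partial_2$ and $t=R'(x-\varsigma y)\in[0,1]$. Then

$$\partial a_1=10\big[t+(1-t)(2+\varsigma\gamma')\big]+\ell'-1\ge10,\qquad \partial a_2=20.$$

Differentiating the cutoff in (6) adds a nonnegative term, so $\partial a\ge10$. By (4), $\partial f\ge5-\ell'>3$. The vector defining $\partial$ has norm less than $3$, which proves part 1.

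For part 2, say that a function has *scale* $A$ at a point if its derivatives of order $j=1,2,3$ there are at most $CA^{1-j/3}$. Away from $z=0$, the functions $\ell$, $|z|$, and $a_1$ have scale $1$. On $[r,r+v]$, the bound on $a_2-a_1$ shows that $a$ has scale $r$, and (8) gives $a\ge10r$. For $x\ge r+v$, the last term of $a_2$ is $40b^3$, where $0\le b\le v$ and $|b^{(j)}|\le Cv^{1-j}$. This term has scale $1+b^3$. In every case, $a$ has scale $\min\{a,r\}$. This settles the region $g>2a$, where $H=a$.

Now let $g\le2a$. Then $|z|^3\le2a\le C(r+|z|)$, so $a$ and $g$ are at most $Cr$. The function $g(y-\gamma(x))$ has scale $1+g$ wherever $\gamma$ is locally affine. Elsewhere $x\le3/2$ or $x\ge r+2v$. There $a\le C(1+|z|)$, so $|z|\le C$ and the same conclusion holds. This settles the region $g<a/2$, where $H=g$.

If $a/2\le g\le2a$, both arguments of $H$ have scale $a$, and homogeneity gives $\|D^iH\|\le Ca^{1-i}$. By the chain rule, $H(a,g)$ has scale $a\le Cr$.

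For part 3, $|\gamma(x)-mx|\le0.1$, so $|z|\ge5(1+x)^{1/3}$. By (8),

$$g\ge|z|^3\ge15|z|+50(1+x)\ge\tfrac32a_1,$$

and hence $H=a_1$. This proves the claim if $\varsigma y=|y|$. Otherwise $|y|<|\gamma(x)|\le x-\frac12$, and both $\operatorname{smax}(x,\pm y)$ equal $x$. ∎

Part 3 says that readings taken outside the narrow valley reveal neither its slope nor its reach.

A *chain of size $N$* consists of finitely many stages with total floor length $N-2$. The first starts at the origin. Each later stage is translated to start at the end of the preceding floor and is lowered by the floor length accumulated so far. To the left of the first stage, set $f=-x+V(y)$. To the right of the last, in coordinates centered at the end of its floor, set

$$f=-(N-2)-x+2R(x-1)+V(y).$$

**Lemma 2 (Chains).** *Every chain of size $N$ is smooth, tends to infinity at infinity, and has exactly one stationary point. It satisfies $f(-1,0)-\min f\le N$ and $\|D^jf\|\le C_*N^{1-j/3}$ for $j=1,2,3$, where $C_*\ge2$ is absolute. In coordinates centered at the end of the last floor, $\|\nabla f\|<1$ only in $(\frac12,\frac32)\times(-1,1)$.*

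*Proof.* The pieces agree near their common boundaries. The derivatives of $V$ are bounded, $V'$ vanishes only at $0$, and (4) gives $|V'|\ge2$ for $|y|\ge1$. In the last piece, $f_x=-1+2\chi(x-\frac12)$. This vanishes only at $x=1$ and has modulus one outside $(\frac12,\frac32)$. Together with Lemma 1, these facts give all the claims about derivatives. Growth at infinity follows from (4) and (8). Finally, $f(-1,0)=1$ and $f\ge-(N-1)$. ∎

### B. Choosing the Valley Adaptively

We now give the robot more information than any scan provides. A *searcher* starts at $(-1,0)$ and is shown $f$ exactly on the closed unit disk around each of its stops.

**Proposition 1 (Forced detour).** *There are absolute constants $c_1,\nu_0>0$ with the following property. Let $0<\nu\le\nu_0$ and*

$$1\le K\le\min\big\{N^{2/3}e^{c_1/\sqrt\nu},\ c_1\nu^{3/2}N\big\}. \tag{9}$$

*Suppose that, on every chain of size $N$, a deterministic searcher halts within $K$ moves at a point where $\|\nabla f\|<1$. Then its route on some chain is longer than $(1+3\nu)N+2$.*

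*Proof.* Put $\mu=5\nu$ and $\tau=\nu N/K$. Let the *cost* $J$ be the distance traveled plus $\tau$ per move. For small $c_1$, (9) gives $\tau\ge32/\sqrt\mu$, and in particular $N\ge8$. Considering separately whether $4r^{1/3}\le\mu r$, we obtain

$$4r^{1/3}\le\mu r+\tau/4\qquad(r\ge0). \tag{10}$$

We build the chain while answering the searcher. At any time some stages are fixed, with total floor length $\Lambda$, and the next stage is *open*. We use coordinates centered at its start and write $B=N-2-\Lambda$. We also keep a set $\mathcal A$ of available slopes, which is reset to $I$ whenever a stage opens.

At a stop $p=(x,y)$, let $r=\max\{1,x_{\max}+2\}$, where $x_{\max}$ is the largest abscissa of any stop so far. With $u_m=(1,m)/\sqrt{1+m^2}$, define the *slack*

$$S_m=J-(1+\mu)\Lambda-u_m^\top p,\qquad m\in I. \tag{11}$$

The stop *probes* $m$ if $x>-1$ and $|y-mx|<8r^{1/3}$. After each move, apply the first rule that fits.

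- **Finish.** If $r>B/12$, complete the chain as in Step 3.
- **Close.** If some probed $m\in\mathcal A$ has $S_m\ge14\mu r$, fix the stage $(m,r)$, answer according to it, and open the next stage.
- **Delete.** Remove all probed slopes from $\mathcal A$. Answer with the fixed field at abscissas at most $0$, and with $P-\Lambda$ at positive abscissas.

If a stop does not probe $m$, every point of its disk with positive abscissa satisfies the hypothesis of Lemma 1(3). Hence the answers agree with every stage whose slope lies in $\mathcal A$ and whose reach is at least the values of $r$ at those stops. When a stage opens, all disks shown so far lie in $\{x\le0\}$, so later stages do not affect them.

*Step 1: The slack stays nonnegative.* Initially $S_m>0$ for all $m\in I$. A move $d$ raises $S_m$ by

$$\tau+\|d\|-u_m^\top d\ge\tau+0.9\max\{0,-d_x\}.$$

Suppose that all slacks are nonnegative when a stage opens. They then increase throughout that stage. At its $n$th stop, if $x>-1$,

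$$S_m\ge n\tau+0.9(r-2-x)\qquad(m\in I). \tag{12}$$

The stage $(m,r)$ ends at $O=(\bar r,m(\bar r-2))$. Its floor length $\bar\ell$ satisfies

$$\bar\ell\le\bar r\sqrt{1+m^2}\le\min\{6r,\ u_m^\top O+1\}. \tag{13}$$

If it is closed at $p$, then $\|O-p\|\le1.01(r-2-x)+15r^{1/3}$. Also $\|u_m-u_{m'}\|\le0.2$ for all $m'\in I$. By (10), (12), and (13), the slacks for the new stage satisfy

$$\begin{aligned}
S'_{m'}&=S_m+u_m^\top p-(1+\mu)\bar\ell+u_{m'}^\top(O-p)\\
&\ge S_m-6\mu r-1-0.2\|O-p\|\\
&\ge\tfrac34S_m-6\mu r-4r^{1/3}\ \ge\ \tfrac12S_m-7\mu r\ \ge\ 0.
\end{aligned}$$

*Step 2: At least half of the slopes remain available.* Consider a stop that deletes a slope $m$. Then $S_m<14\mu r$. For small $\nu_0$, (12) gives $n\tau<14\mu r$, $r\ge8$, and $x\ge r/2$.

Within one stage, group the deleting stops according to the integer $i$ with $2^i\le r<2^{i+1}$. We bound in two ways the measure of the slopes deleted by group $i$.

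First, the group has at most $28\mu2^i/\tau$ stops. Each deletes measure at most $16r^{1/3}/x\le32r^{-2/3}$. The total is at most $C(K/N)2^{i/3}$.

Second, suppose that $m$ is deleted at $p$, and $m'$ at the same or a later stop of the group. Since slack increases, $S_{m'}<28\mu r$ at $p$. At the same stop,

$$S_{m'}\ge S_{m'}-S_m=(u_m-u_{m'})^\top p\ge\tfrac r4\|u_m-u_{m'}\|^2-2r^{1/3}.$$

By (10) and $\tau<14\mu r$, we have $2r^{1/3}\le15\mu r$. Thus $\|u_m-u_{m'}\|^2\le172\mu$, and all slopes deleted by the group lie in an interval of length $C\sqrt\nu$.

The measure deleted during the stage is therefore at most

$$C\sum_{2^i\le N}\min\Big\{\sqrt\nu,\ \frac KN2^{i/3}\Big\}\le C\sqrt\nu\Big(1+\log^+\frac{K}{N^{2/3}\sqrt\nu}\Big)\le C\Big(c_1+\sqrt\nu\log\frac1\nu\Big).$$

Choose $c_1$ and $\nu_0$ so that this is less than $0.1$. Then $\mathcal A$ always contains two slopes that differ by at least $0.1$.

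*Step 3: Completing the chain.* By (13), closing a stage leaves $B\ge6$. Floor length depends continuously on the reach. So at any time, and for any $m\in\mathcal A$, there is a stage of slope $m$ with floor length exactly $B$. Its reach is at least $B/6$, and it completes a chain consistent with all answers.

Until the Finish rule applies, every stop has $\|\nabla f\|\ge1$ on this chain. The searcher therefore cannot have halted, and the Finish rule must apply within $K$ moves.

We claim that at that stop some $m\in\mathcal A$ has $S_m\ge\mu B-1$. If $B<48$, this follows from $S_m\ge0$ when $\mu\le1/48$. Otherwise $x=r-2>B/24$. Take $m_1,m_2\in\mathcal A$ differing by at least $0.1$. Then $(u_{m_1}+u_{m_2})/2=(1-\kappa)u_{m_0}$ for some $m_0\in I$ and $\kappa\ge10^{-3}$. Hence

$$\tfrac12(S_{m_1}+S_{m_2})=\kappa(S_0+x)+(1-\kappa)S_{m_0}\ge\frac{\kappa B}{24}\ge\mu B$$

for small $\nu_0$, which proves the claim.

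Complete the chain with this slope, and keep the current coordinates and $\Lambda$ in (11). The slack $S_m$ continues to increase. By Lemma 2 and (13), the halting point satisfies $u_m^\top p\ge B-1$. The final cost is therefore

$$J\ge(1+\mu)(\Lambda+B)-2\ge(1+5\nu)N-5.$$

The charges for moves total at most $\nu N$, and $\nu N\ge\tau>7$. The route is thus longer than $(1+3\nu)N+2$. ∎

Step 2 explains the exponential. A nearly straight route sweeps an angle of only $O(\sqrt\nu)$ each time its length doubles. Excluding all slopes requires order $1/\sqrt\nu$ such scales, and the sampling density needed grows geometrically as the scale decreases.

### C. Lower Bound on the Number of Moves

Define

$$W=\max\Big\{\frac{\Delta_0}{G},\Big(\frac{\Delta_0}{L}\Big)^{1/2},\Big(\frac{\Delta_0}{M_3}\Big)^{1/3}\Big\},\qquad K_0=\frac{\Delta_0}{\varepsilon W}.$$

**Theorem 1 (Moves required by a short route).** *Under Assumptions 1 and 2, if (3) holds and $0<\nu\le\nu_0$, then*

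$$\boxed{\ K^\star(\varepsilon,\nu)\ge cK_0\min\big\{e^{c_1/\sqrt\nu},\ \nu^{3/2}K_0^{1/2}\big\}.\ } \tag{14}$$

*This remains true if every episode reveals $F$ exactly on the whole sensing disk.*

*Proof.* Put $\varepsilon'=(1+\nu)\varepsilon$, and define $N$ and $\lambda$ by

$$N^{2/3}=\frac{K_0}{C_*(1+\nu)},\qquad \lambda=\frac{\Delta_0}{\varepsilon'N}.$$

Then $\lambda N^{1/3}=C_*W$. For a chain $f$ of size $N$, set $F(p)=\varepsilon'\lambda f(p/\lambda)$ and $p_0=(-\lambda,0)$. By Lemma 2, the initial gap is at most $\Delta_0$, and

$$\|D^jF\|\le C_*\Delta_0(\lambda N^{1/3})^{-j}\le\Delta_0/W^j.$$

Thus $F$ satisfies Assumption 1. Moreover, (3) gives

$$\lambda^2=C_*^3W^3\varepsilon'/\Delta_0\ge8\varepsilon/M_3\ge\rho^2.$$

Take a strategy that meets the guarantee with $K$ moves, and run it with zero noise. Its run is deterministic, so it succeeds with certainty. In units of $\lambda$, it is a searcher that halts where $\|\nabla f\|\le\varepsilon/\varepsilon'<1$. Its route is at most $(1+\nu)^2N+2\le(1+3\nu)N+2$. By Proposition 1, $K$ must violate (9), which gives (14). ∎

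The same scaling justifies the reference length $\ell_\star$. For a chain with one stage of slope zero, every $\varepsilon$-stationary point is at distance at least $\lambda(N-1)$ from $p_0$. With $\nu=\varepsilon\to0$, this distance is $(1-o(1))\ell_\star$.

## IV. Spiral-and-Move Strategy

### A. Traps and the Terminal Search

Call $(o,\Omega)$ an *$s$-trap* if $\Omega$ is a bounded open set containing $o$ and

$$F(q)>F(o)-s\|q-o\|\qquad\text{for all }q\in\partial\Omega. \tag{15}$$

The minimum of $F+s\|\cdot-o\|$ over $\overline\Omega$ is then attained in $\Omega$, at a point where $\|\nabla F\|\le s$. Traps and their repeated subdivision come from [6], [7]. The next lemma adapts that method so that the tolerance grows by only $O(\nu\varepsilon)$.

**Lemma 3 (Shrinking a trap).** *Suppose that the robot knows a $(1-\nu/8)\varepsilon$-trap $(o,\Omega)$, and that $\Omega$ and the last sample point lie within distance $r$ of $o$. Then it can reach an $\varepsilon$-stationary point with $C(1+\sqrt{Lr/(\nu\varepsilon)})$ further moves, along a polygon of length at most $C_0r$, where $C_0$ is absolute.*

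*Proof.* Put

$$d_j=2^{1-j}r,\qquad e_j=\frac{\nu\varepsilon}{64}2^{-j/2},\qquad \zeta_j=\frac{e_jd_j}{65}.$$

Let $s_0=(1-\nu/8)\varepsilon$ and $s_{j+1}=s_j+e_j$, so that $s_j\le(1-\nu/16)\varepsilon$ for all $j$. Round $j$ starts with an $s_j$-trap $(o_j,\Omega_j)$ inside a square of side $d_j$.

Let $\Gamma$ be the grid of mesh $d_j/4$ on that closed square. Sample $o_j$ and $\Gamma$, including its vertices, with accuracy $\zeta_j$ and spacing at most $\sqrt{8\zeta_j/L}$. Linear interpolation determines $\Phi=F+s_j\|\cdot-o_j\|$ on $\Gamma$ to within $2\zeta_j$.

If the estimated minimum of $\Phi$ on $\Gamma\cap\overline\Omega_j$ is at least $4\zeta_j$ below the estimate at $o_j$, let $o_{j+1}$ be a minimizer. Otherwise, or if that set is empty, let $o_{j+1}=o_j$. In either case,

$$\Phi(o_{j+1})\le\Phi(o_j),\qquad \Phi(o_{j+1})\le\Phi(q)+8\zeta_j\quad(q\in\Gamma\cap\overline\Omega_j).$$

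By the triangle inequality, the first relation makes $(o_{j+1},\Omega_j)$ an $s_j$-trap. The second gives $F(q)\ge F(o_{j+1})-s_j\|q-o_{j+1}\|-8\zeta_j$.

Let $Q$ be the open square of side $d_j/2$ centered at a grid vertex nearest to $o_{j+1}$. Then $\partial Q\cap\overline\Omega_j\subset\Gamma$, and $\partial Q$ is at distance at least $d_j/8$ from $o_{j+1}$. Since $8\zeta_j<e_jd_j/8$, the pair $(o_{j+1},\Omega_j\cap Q)$ is an $s_{j+1}$-trap.

Stop when $\sqrt2Ld_j\le\nu\varepsilon/16$. The trap contains a point with gradient norm at most $s_j$, so $\|\nabla F(o_j)\|\le\varepsilon$. Round $j$ has length $O(d_j)$ and uses $O(1+2^{-j/4}\sqrt{Lr/(\nu\varepsilon)})$ samples. There are $O(1+\log^+(Lr/(\nu\varepsilon)))$ rounds, and summing proves the lemma. ∎

It remains to find a trap of radius $O(\nu\ell_\star)$. Driving around a circle before each descent step would multiply the route by a constant. We avoid this by using the robot's earlier trail as part of the boundary.

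### B. Closing a Trap with the Earlier Trail

A *crossing* of a closed annulus is a path in it from the inner circle to the outer circle. Its *winding* is the net change of its polar angle.

**Lemma 4 (Two crossings form a fence).** *If two crossings start at the same point and their windings differ by at least $2\pi$, then every crossing meets one of them.*

*Proof.* Lift the annulus to a strip by polar coordinates. Let the two lifts start at angle $0$ and end at angles $\omega_1$ and $\omega_2$. A crossing that avoids both has a lift starting in $(0,2\pi)$. This lift avoids the two given lifts and their translates by $2\pi$. Disjoint paths across a strip have the same order at both ends. The lift therefore ends in both $(\omega_1,\omega_1+2\pi)$ and $(\omega_2,\omega_2+2\pi)$, which are disjoint. ∎

In a wide enough annulus, a crossing can wind by $2\pi$ while staying almost radial. With $c_0=1/(4C_0+24)$, set

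$$\begin{gathered}
r_1=c_0\nu\ell_\star,\qquad Z=\lceil e^{4\pi/\sqrt\nu}\rceil,\qquad r_0=r_1/Z,\qquad b=\frac{2\pi}{\log Z}\le\frac{\sqrt\nu}{2},\\
j_0=\Big\lceil\frac{64}{\nu}+4\sqrt{\frac{Lr_0}{\nu\varepsilon}}\,\Big\rceil,\qquad h=\frac{r_0}{j_0},\qquad \zeta=\frac{\nu\varepsilon r_0}{64},\qquad s=\Big(1-\frac\nu4\Big)\varepsilon.
\end{gathered} \tag{16}$$

All samples before the terminal search have accuracy $\zeta$.

**Spiral strategy:** Sample a segment of length $2r_1$ starting at $p_0$, with spacing $h$. Return to the sample point with the least recorded value, and call it the *anchor* $o$. The *trail* is the union of this segment and all edges traversed afterward. Repeat the following *cast*.

Choose within the trail a crossing of the annulus $r_0\le\|q-o\|\le r_1$. Let it start at $o+r_0\varphi(\alpha)$ and have winding $\omega$. Put $\varsigma=-1$ if $\omega\ge0$, and $\varsigma=1$ otherwise. Sample in order

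$$\boxed{\ q_j=o+jh\,\varphi\big(\alpha+\varsigma b\log^+(j/j_0)\big),\qquad j=1,\dots,Zj_0.\ } \tag{17}$$

As soon as

$$\hat F(q_j)\le\hat F(o)-s\|q_j-o\|, \tag{18}$$

make $q_j$ the anchor, retain its recorded value, and start a new cast. If a cast ends without (18), apply Lemma 3 to the region around $o$ enclosed by the crossing and the polygon $q_{j_0},\dots,q_{Zj_0}$. ▲

The required crossing exists because the trail is connected, contains $o$, and has diameter at least $2r_1$. Logarithmic spirals are classical in planar search [14], and widening casts have been analyzed for odor-trail tracking [15]. Their role here is to wind against the earlier trail.

**Theorem 2 (Short routes with few moves).** *Under Assumptions 1 and 2, for every $\rho>0$, $0<\nu\le1$, and $\varepsilon\le\sqrt{L\Delta_0}$,*

$$K^\star(\varepsilon,\nu)\le C\nu^{-2}e^{4\pi/\sqrt\nu}\,\frac{\sqrt{L\Delta_0}}{\varepsilon}. \tag{19}$$

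*Proof.* The points (17) lie on a curve whose speed with respect to the radius is at most $\sqrt{1+b^2}\le1+\nu/8$. Each edge therefore has length at most $(1+\nu/8)h\le2h$.

Summing (18) over successive anchors shows that their displacements have total length at most $(\Delta_0+2\zeta)/s$. Each displacement is at least $h$, so some cast ends without (18). Since $2\zeta\le\nu\Delta_0/32$, the preceding casts have total length at most

$$\frac{(1+\nu/8)(1+\nu/32)}{1-\nu/4}\,\ell_\star\le\Big(1+\frac{3\nu}4\Big)\ell_\star.$$

We next show that the last cast produces a trap. Every recorded sample $q$ satisfies

$$\hat F(q)\ge\hat F(o)-s\|q-o\|. \tag{20}$$

This holds initially and for each new sample that fails (18). When the anchor changes, it is preserved by (18) and the triangle inequality.

Interpolating (20) along an edge gives, at every point $q$ of the trail,

$$F(q)\ge F(o)-s\|q-o\|-2\zeta-2\varepsilon h-Lh^2/2.$$

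By (16), each of the last three terms is at most $\nu\varepsilon r_0/32$. Hence

$$F(q)>F(o)-(1-\nu/8)\varepsilon\|q-o\|$$

at every trail point with $\|q-o\|\ge r_0$.

For $j\ge j_0$ and $t=\log(1+1/j)$, we have $e^t\cos(bt)\ge1$. The distance from $o$ therefore increases along the edge from $q_j$ to $q_{j+1}$. Thus $q_{j_0},\dots,q_{Zj_0}$ is a crossing with winding $2\pi\varsigma$. It starts where the chosen trail crossing starts, and the two windings differ by at least $2\pi$.

Let $\Omega$ be the component containing $o$ of the complement of these two crossings. By Lemma 4, it lies in the disk of radius $r_1$ around $o$. Its boundary lies on the crossings, so $(o,\Omega)$ is a $(1-\nu/8)\varepsilon$-trap and Lemma 3 applies.

The initialization, the last cast, and the terminal search add length at most $(4+2+C_0)r_1=\nu\ell_\star/4$. This proves (2). The number of moves before the terminal search is at most $C\ell_\star/h=CZj_0/(c_0\nu)$, and $j_0\le65/\nu+4\sqrt{L\Delta_0}/\varepsilon$. The terminal search adds at most $C\sqrt{L\Delta_0}/\varepsilon$ moves. These bounds give (19). ∎

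For every fixed $\nu>0$, the move count is thus of the order of the square root of the bound in [1], and the route is within the factor $1+\nu$ of $\ell_\star$. Unlike the moves in [1], an individual move need not decrease the field.

### C. Short Steps for Very Small Excess

For very small $\nu$, (19) is weaker than the usual second-order rate $\varepsilon^{-3/2}$ [16]. The following fixed-radius version of the trapping-or-descent method [9] attains that exponent within the route budget.

**Proposition 2 (Short steps).** *Under Assumptions 1 and 2, for every $\rho>0$ and $0<\nu\le1$,*

$$K^\star(\varepsilon,\nu)\le C\Big(\frac{\Delta_0\sqrt{M_3}}{\sqrt\nu\,\varepsilon^{3/2}}+\frac1\nu+\frac{\sqrt{L\Delta_0}}{\varepsilon}\Big). \tag{21}$$

*Proof.* Let $h=\min\{\sqrt{\nu\varepsilon/(8M_3)},\,c_0\nu\ell_\star\}$ and $t=c\nu h$. At the anchor $o$, initially $p_0$, sample the six points

$$o,\qquad o\pm t(1,0),\qquad o\pm t(0,1),\qquad o+t(1,1)$$

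with accuracy $M_3t^3$, and let $T$ be the interpolating quadratic. It differs from the second-order Taylor polynomial by $O(M_3t^3)$ at these points, and hence by $O(M_3th^2)$ on the disk of radius $h$. The Taylor remainder there is at most $\nu\varepsilon h/48$. For small $c$, it follows that $|T-F|\le\nu\varepsilon h/40$ on the disk.

Let $q$ minimize $T$ on its boundary circle. If $T(q)\le T(o)-(1-\nu/5)\varepsilon h$, make $q$ the anchor. This lowers $F$ by at least $(1-\nu/4)\varepsilon h$, using six moves and length at most $(1+\nu/8)h$. Otherwise the open disk is a $(1-\nu/8)\varepsilon$-trap, and we apply Lemma 3.

There are at most $\ell_\star/((1-\nu/4)h)$ descent steps, which gives (21). The total length is at most $(1+\nu/2)\ell_\star+(1+C_0)h\le(1+\nu)\ell_\star$. ∎

## V. The Trade-off between Moves and Distance

We now combine the lower and upper bounds.

**Theorem 3 (Move–distance trade-off).** *Fix $G,L,M_3,\Delta_0$, and suppose that Assumptions 1 and 2 and condition (3) hold. There is $\nu_1>0$ such that the following statements hold for all sufficiently small $\varepsilon$. The constants and thresholds depend only on the four fixed parameters, and on $\beta$ in part 3.*

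1. *If $\log^{-2}(1/\varepsilon)\le\nu\le\nu_1$, then*
$$\boxed{\ K^\star(\varepsilon,\nu)=\varepsilon^{-1}\exp\big(\Theta(1/\sqrt\nu)\big).\ }$$
2. *If $\nu\le c_1^2\log^{-2}(1/\varepsilon)$, then $K^\star=\Omega\big(\varepsilon^{-3/2}\log^{-3}(1/\varepsilon)\big)$. If also $\nu\ge\varepsilon$, then $K^\star=O(\nu^{-1/2}\varepsilon^{-3/2})$.*
3. *For fixed $\beta\in(1,3/2)$,*
$$\inf\{\nu:K^\star(\varepsilon,\nu)\le\varepsilon^{-\beta}\}=\Theta\big(\log^{-2}(1/\varepsilon)\big).$$

*Proof.* Here $K_0=\Theta(1/\varepsilon)$, and $K^\star$ is nonincreasing in $\nu$.

In part 1, $\nu^{3/2}K_0^{1/2}\ge\varepsilon^{-1/4}\ge e^{1/(4\sqrt\nu)}$. Theorems 1 and 2 give the claim once $\nu_1$ is small enough to absorb their prefactors.

For part 2, apply Theorem 1 at $\nu=c_1^2\log^{-2}(1/\varepsilon)$, where $e^{c_1/\sqrt\nu}=1/\varepsilon$, and use monotonicity. The upper bound is Proposition 2.

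For part 3, the lower bound follows from part 2 because $\beta<3/2$. For the upper bound, take $\sqrt\nu=8\pi/((\beta-1)\log(1/\varepsilon))$ in Theorem 2. This gives $K^\star\le\varepsilon^{-(1+\beta)/2-o(1)}\le\varepsilon^{-\beta}$. ∎

The exponent of the move count therefore rises from $1$ to $3/2$ within the window $\nu\asymp\log^{-2}(1/\varepsilon)$. For example, the excess $\nu=1/\log(1/\varepsilon)$ costs $\varepsilon^{-1+o(1)}$ moves, whereas $\nu=1/\log^3(1/\varepsilon)$ costs $\varepsilon^{-3/2+o(1)}$. Our strategies use one bearing per stop, and the lower bound permits complete scans. The scan angle thus has no effect on these rates.

## VI. Conclusion

This paper examined how far the move count of deterministic scan-and-move source seeking can be reduced while the route stays nearly optimal. Spirals that wind against the earlier trail reduce the $O(\varepsilon^{-2})$ bound of [1] to $e^{O(1/\sqrt\nu)}/\varepsilon$. For the sensor offsets covered by [1], hidden valleys show that the exponential factor is necessary until the count reaches $\varepsilon^{-3/2+o(1)}$.

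The results are asymptotic, and the constants in the two exponents do not match. The lower bound relies on the guarantee covering zero noise. It does not apply to strategies with access to random bits, and whether these can avoid the exponential factor remains open.
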